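# ε-Optimality without Constraint Qualification for Compactly Indexed Nonconvex Programs in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonconvex program on a separable Banach space $X$ whose constraints are indexed by a compact Hausdorff space $T$. The objective and each constraint are locally Lipschitz, and the constraints are jointly continuous in the index and the variable. No common Lipschitz constant and no continuity of the generalized gradients in the index are assumed. The usual formula for the generalized gradient of a maximum can then fail. We prove that one arbitrarily small shift of the right-hand sides makes it true at every point. It follows that every feasible problem whose objective is bounded below on the almost feasible set has an approximate solution satisfying the Karush-Kuhn-Tucker conditions up to ε. The multiplier is a measure, all generalized gradients are taken at that one point, and no constraint qualification is needed. Finitely many multipliers suffice for all such problems if and only if $X$ contains no copy of $\ell^1$ or $T$ is scattered. The same alternative governs the existence of quasi saddle-points for convex problems. For a cone constraint given by any locally Lipschitz map from $X$ into a normed space, a single multiplier in the dual cone suffices.

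**Key Words.** Infinite programming, Karush-Kuhn-Tucker conditions up to ε, generalized gradient of a maximum, quasi saddle-point, Banach spaces not containing $\ell^1$.

## 1 Introduction

This paper is concerned with the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0\ \ (t\in T),\quad x\in C,$$

where $C$ is a closed subset of a Banach space $X$, and $f$ and the $f_t$ are locally Lipschitz.

For finite $T$, Loridan (Ref. 2) deduced from Ekeland's principle (Ref. 3) that some approximate solution satisfies the Karush-Kuhn-Tucker (KKT) conditions up to ε, however degenerate the constraints are. Son, Strodiot and Nguyen (Ref. 1) sought the same result for a compact set $T$. They looked for an almost feasible, almost optimal point $x_\varepsilon$ and finitely many multipliers $\lambda_t>0$, attached to violated constraints, such that

$$0\in\partial f(x_\varepsilon)+\sum_{t\in T}\lambda_t\,\partial f_t(x_\varepsilon)+N_C(x_\varepsilon)+\sqrt\varepsilon\,B^*. \tag{1}$$

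Their ε-duality theory is built on such pairs. Their existence statement (Ref. 1, Theorem 4.2) assumes Lipschitz constants that are uniform in $t$, together with a closedness condition that holds in reflexive spaces. Its proof applies to $F=\max_t f_t$ the formula

$$\partial F(x)\subset \overline{\operatorname{co}}^{\,*}\bigcup\{\partial f_t(x)\mid f_t(x)=F(x)\}. \tag{2}$$

However, (2) does not follow from their hypotheses, even when $X=\mathbb R$ (Example 2.1).

The established substitutes for (2) change either its hypotheses or its conclusion. Clarke (Ref. 4, Theorem 2.8.2) enlarges $\partial f_t(x)$ by limits of generalized gradients at nearby indices and points. Mordukhovich and Nghia (Refs. 5–6) and Pérez-Aros (Ref. 7) allow arbitrary index sets. Their general formulas take the subgradients of different constraints at different points, and their rules at a given point use additional uniformity of the derivatives. Decoupled points also occur in the multiplier rules of Hantoute, Kruger and López (Ref. 8). Compactness of the index set has been thoroughly exploited for convex data (Ref. 9), and asymptotic KKT conditions for smooth problems in Banach spaces are developed in Ref. 10. The single point in (1) matters for duality, since (1) is exactly the constraint of the Wolfe-type dual problem.

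We assume that $X$ is separable, that $T$ is compact Hausdorff and that $(t,x)\mapsto f_t(x)$ is continuous. In the existence results we also assume that the problem is feasible and that $f$ is bounded below on the almost feasible set. We prove the following.

* There is an arbitrarily small upper semicontinuous function $b$ on $T$ such that $\max_t(f_t+b(t))$ is locally Lipschitz and satisfies (2), with the shifted active set, at every point (Theorem 3.1).
* In every separable Banach space, (1) holds with a Radon measure in place of the finite sum (Theorem 4.1).
* The finite form (1) holds for all problems on a pair $(X,T)$ if and only if $X$ contains no isomorphic copy of $\ell^1$ or $T$ is scattered (Theorem 4.2). Thus neither reflexivity nor uniform Lipschitz continuity is needed.
* For a constraint $g(x)\in-K$, with $g$ a locally Lipschitz map into any normed space, the conditions hold with one multiplier and with the generalized gradient of the Lagrangian itself (Theorem 4.3). In Ref. 1 the map $g$ is $K$-convex. Scalarized rules for nonconvex maps customarily require $g$ to be compactly or strictly Lipschitzian (Refs. 11–12).

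The method rests on an elementary fact familiar from Kadec-type renormings (Ref. 13): if a sum of upper semicontinuous functions is continuous on a set, then so is each summand. We build $b$ from countably many semicontinuous functions of $t$ that together determine the generalized gradients of $f_t$. Maximization then forces all of them to be continuous along the active indices.

In two respects our hypotheses are narrower than those of Ref. 1. That paper requires only upper semicontinuity in $t$, and it also considers some nonseparable spaces. We do not settle those cases.

Section 2 contains notation and the counterexample to (2). Section 3 proves the rule for the shifted maximum. Section 4 treats the KKT conditions up to ε, and Section 5 treats quasi saddle-points and duality.

## 2 Preliminaries

Unless otherwise stated, the following hypothesis is in force.

**(H)** $X$ is a separable real Banach space, $C\subset X$ is nonempty and closed, and $T$ is a nonempty compact Hausdorff space. Each of the functions $f,f_t:X\to\mathbb R$ is locally Lipschitz, and $(t,x)\mapsto f_t(x)$ is continuous on $T\times X$.

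By compactness of $T$,

$$\max_{t\in T}|f_t(y)-f_t(x)|\to0\quad\text{as } y\to x. \tag{3}$$

We write usc and lsc for upper and lower semicontinuous, and $B^*$ for the closed unit ball of $X^*$. For a locally Lipschitz function $h$, put

$$h^\circ(x;v)=\limsup_{y\to x,\ s\downarrow0}\frac{h(y+sv)-h(y)}{s},\qquad \partial h(x)=\{p\in X^*\mid \langle p,\cdot\rangle\le h^\circ(x;\cdot)\}.$$

The Clarke tangent and normal cones to $C$ are $T_C(x)$ and $N_C(x)$. We use the rules for finite sums and finite maxima from Ref. 4, Chapter 2. We also use the fact that $0\in\partial h(x)+N_C(x)$ at a local minimizer of $h$ on $C$.

The cone of nonnegative finitely supported families $(\lambda_t)_{t\in T}$ is denoted by $\mathbb R^{(T)}_+$. Let $\mu$ be a finite nonnegative Radon measure on $T$. Then $\int_T\partial f_t(x)\,d\mu(t)$ denotes the set of functionals $v\mapsto\int_T\langle p_t,v\rangle\,d\mu(t)$, where $t\mapsto p_t\in X^*$ is bounded, each $t\mapsto\langle p_t,v\rangle$ is Borel, and $p_t\in\partial f_t(x)$ for $\mu$-almost every $t$.

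Ekeland's principle (Ref. 3) is used in the following form. Let $h$ be continuous and bounded below on a closed set $S\subset X$, let $u\in S$, and let $\eta>0$. Then there is $z\in S$ with

$$h(z)+\eta\|z-u\|\le h(u),\qquad h(z)\le h(y)+\eta\|y-z\|\quad(y\in S).$$

A compact space is *scattered* if each of its nonempty subsets has a relatively isolated point. We need four classical results.

**(F1)** If the separable space $X$ contains no copy of $\ell^1$, every element of $X^{**}$ is the weak\* limit of a sequence in $X$ (Odell and Rosenthal, Ref. 14).

**(F2)** If the separable space $X$ contains a copy of $\ell^1$, there is a bounded linear map from $X$ onto $\mathcal C[0,1]$ (Pełczyński, Ref. 15).

**(F3)** If $T$ is scattered, every finite Radon measure on $T$ is concentrated on a countable set. Otherwise $T$ maps continuously onto $[0,1]$ (Refs. 16–17).

**(F4)** A nonreflexive Banach space admits bounded sequences of vectors $e_k$ and functionals $e_n^*$ with $\langle e_n^*,e_k\rangle=1$ for $n\le k$ and $\langle e_n^*,e_k\rangle=0$ for $n>k$ (James, Ref. 18).

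**Example 2.1** Let $X=\mathbb R$, $T=[0,1]$ and $C=[-1,1]$. Put $f(x)=f_0(x)=-x$ and

$$f_t(x)=-x+\frac{4tx^2}{t^2+x^2}\qquad(0<t\le1).$$

The fraction equals $4t\chi(x/t)$, where $\chi(s)=s^2/(1+s^2)$ is bounded and Lipschitz. Hence the family is jointly continuous and has a common Lipschitz constant. Each $f_t$ is smooth, with $f_t(0)=0$ and $f_t'(0)=-1$.

The fraction is at most $2|x|$, with equality at $t=|x|$. Thus $F(x)=2|x|-x$ on $C$, so $\partial F(0)=[-3,1]$ and (2) fails.

The only feasible point is $0$. The qualification condition $(\mathcal U)$ of Ref. 1 holds there, since every constraint has a negative derivative in the direction $1$. Nevertheless

$$f'(0)+\sum_t\lambda_tf_t'(0)\le-1\quad\text{for all }\lambda\in\mathbb R_+^{(T)}.$$

So Theorem 2.1, Proposition 2.1 and Theorem 4.1 of Ref. 1 need an additional hypothesis. The example does not contradict their existence statement, in which the point is allowed to move.

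## 3 The Generalized Gradient of a Shifted Maximum

For an open ball $U\subset X$ and a vector $v\in X$, define

$$\ell_U(t)=\sup\left\{\frac{f_t(y)-f_t(z)}{\|y-z\|}\ \Big|\ y,z\in U,\ y\ne z\right\},$$

$$\varphi_{U,v}(t)=\sup\left\{\frac{f_t(y+sv)-f_t(y)}{s}\ \Big|\ s>0,\ y\in U,\ y+sv\in U\right\}.$$

These functions take values in $(-\infty,+\infty]$. They are lsc on $T$, being suprema of continuous functions.

Let $\mathcal B$ be a base of the topology of $X$ consisting of open balls, and let $V\subset X$ be dense. We call the functions $\ell_U$ and $\varphi_{U,v}$, for $U\in\mathcal B$ and $v\in V$, the *moduli* associated with $(\mathcal B,V)$. By the definition of the Clarke derivative,

$$f_t^\circ(x;v)=\inf\{\varphi_{U,v}(t)\mid x\in U\in\mathcal B\}. \tag{4}$$

**Definition 3.1** A usc function $b:T\to\mathbb R$ is *regularizing* if there is a pair $(\mathcal B,V)$ with the following property. For each associated modulus $\varphi$, the function $b-\theta\circ\varphi$ is usc for some continuous, strictly decreasing, real-valued function $\theta$ defined on a closed interval of $[-\infty,+\infty]$ containing $\varphi(T)$.

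**Lemma 3.1** *There is a regularizing function $b_0:T\to[0,1]$. If $b$ is regularizing, $\delta>0$ and $a:T\to\mathbb R$ is usc, then $a+\delta b$ is regularizing.*

**Proof.** Since $X$ is separable, we may take $\mathcal B$ and $V$ countable. Enumerate the moduli as $\varphi_1,\varphi_2,\dots$. Put $\theta(s)=\frac12-\frac1\pi\arctan s$ on $[-\infty,+\infty]$, and

$$b_0=\sum_{n\ge1}2^{-n}\,\theta\circ\varphi_n .$$

Each term is usc and the series converges uniformly. So $b_0$ is usc, and it remains usc when any one term is removed. This proves the first assertion. The second follows from the definition, with $\delta\theta$ in place of $\theta$. □

For a usc function $b:T\to\mathbb R$, write

$$F_b(x)=\max_{t\in T}\,\big(f_t(x)+b(t)\big),\qquad T_b(x)=\{t\in T\mid f_t(x)+b(t)=F_b(x)\}.$$

**Theorem 3.1** *Assume (H), and let $b$ be regularizing. Then $F_b$ is locally Lipschitz, and the following statements hold at every $x\in X$.*

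(a) *The set $\Gamma(x)=\{(t,p)\mid t\in T_b(x),\ p\in\partial f_t(x)\}$ is compact in $T\times(X^*,w^*)$.*

(b) *$F_b^\circ(x;v)\le\max_{t\in T_b(x)}f_t^\circ(x;v)$ for all $v\in X$.*

(c) *Each element of $\partial F_b(x)$ belongs to $\int_T\partial f_t(x)\,d\mu(t)$ for some Radon probability measure $\mu$ supported in $T_b(x)$.*

**Proof.** *Step 1: the moduli along active indices.* By (3), $F_b$ is continuous. The function $f_t(y)+b(t)-F_b(y)$ is usc and nonpositive on $T\times X$. Hence its zero set

$$M=\{(t,y)\mid t\in T_b(y)\}$$

is closed. Let $\varphi$ be a modulus, and let $\theta$ be as in Definition 3.1. On $M$ we have

$$\theta(\varphi(t))=F_b(y)-f_t(y)-(b-\theta\circ\varphi)(t).$$

The right-hand side is lsc in $(t,y)$. Since $\theta^{-1}$ is continuous and decreasing,

$$(t,y)\mapsto\varphi(t)\ \text{ is usc on } M. \tag{5}$$

*Step 2: a covering argument.* Fix $x$. Suppose that for each $\tau\in T_b(x)$ we are given a ball $U_\tau\in\mathcal B$ containing $x$, a modulus $\psi_\tau$ attached to that ball, and a real number $c_\tau>\psi_\tau(\tau)$. We claim that there are $\tau_1,\dots,\tau_k\in T_b(x)$ and an open ball $O\subset\bigcap_iU_{\tau_i}$ centered at $x$ such that

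$$y\in O,\ t\in T_b(y)\quad\Longrightarrow\quad \psi_{\tau_i}(t)<c_{\tau_i}\ \text{ for some } i. \tag{6}$$

By (5), the sets $W_\tau=\{(t,y)\in M\mid\psi_\tau(t)<c_\tau\}$ are open in $M$. Finitely many of them, say $W_{\tau_1},\dots,W_{\tau_k}$, cover the compact set $T_b(x)\times\{x\}$. The set $M\setminus\bigcup_iW_{\tau_i}$ is closed in $T\times X$. Its projection on $X$ is closed because $T$ is compact, and this projection does not contain $x$. Any sufficiently small ball $O$ therefore satisfies (6).

*Step 3: Lipschitz continuity.* For $\tau\in T_b(x)$, choose a ball $U_\tau\ni x$ in $\mathcal B$ on which $f_\tau$ is Lipschitz. Apply Step 2 with $\psi_\tau=\ell_{U_\tau}$ and $c_\tau=\ell_{U_\tau}(\tau)+1$. We obtain a ball $O$ and a constant $\kappa$ such that $f_t$ is $\kappa$-Lipschitz on $O$ whenever $t\in T_b(y)$ for some $y\in O$. Moreover,

$$F_b(y)-F_b(z)\le f_t(y)-f_t(z)\qquad\text{whenever } t\in T_b(y). \tag{7}$$

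Hence $F_b$ is $\kappa$-Lipschitz on $O$.

*Step 4: proof of (a).* For $v\in V$, (4) and (5) show that $t\mapsto f_t^\circ(x;v)$ is usc on $T_b(x)$. For $t\in T_b(x)$, the functions $f_t^\circ(x;\cdot)$ are all $\kappa$-Lipschitz. So this upper semicontinuity extends to every $v\in X$. In particular, the maximum in (b) is attained. Furthermore,

$$\Gamma(x)=\{(t,p)\in T_b(x)\times\kappa B^*\mid\langle p,v\rangle\le f_t^\circ(x;v)\text{ for all }v\in X\}$$

is a closed subset of a compact space.

*Step 5: proof of (b).* Let $v\in V$ and $c>\max_{t\in T_b(x)}f_t^\circ(x;v)$. By (4), for each $\tau\in T_b(x)$ there is a ball $U_\tau\ni x$ in $\mathcal B$ with $\varphi_{U_\tau,v}(\tau)<c$. Apply Step 2 to these moduli with $c_\tau=c$, and call the resulting ball $O'$.

Let $s>0$ and $y,\,y+sv\in O'$, and choose $t\in T_b(y+sv)$. By (7) and (6),

$$F_b(y+sv)-F_b(y)\le f_t(y+sv)-f_t(y)\le cs .$$

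Thus $F_b^\circ(x;v)\le c$, which proves (b) for $v\in V$. Both sides of (b) are continuous in $v$, so it holds on $X$.

*Step 6: proof of (c).* Consider the weak\* barycenters $\int q\,d\nu(t,q)$ of the Radon probability measures $\nu$ on $\Gamma(x)$. By (a), they form a weak\* compact convex set. Its support function is the right-hand side of (b). By separation, each $p\in\partial F_b(x)$ is the barycenter of some such $\nu$. Let $\mu$ be the image of $\nu$ on $T$.

Let $V_0$ be a countable dense $\mathbb Q$-linear subspace of $X$. For $v\in V_0$, the signed measure

$$E\mapsto\int_{\{t\in E\}}\langle q,v\rangle\,d\nu(t,q)$$

has a Borel density $h_v$ with respect to $\mu$, and $h_v(t)\le f_t^\circ(x;v)$ almost everywhere. Outside one Borel null set, we have $t\in T_b(x)$, and $v\mapsto h_v(t)$ is $\mathbb Q$-linear and dominated by $f_t^\circ(x;\cdot)\le\kappa\|\cdot\|$. It therefore extends to an element $p_t\in\partial f_t(x)$. Put $p_t=0$ on the null set. Then $\langle p,v\rangle=\int\langle p_t,v\rangle\,d\mu(t)$ for $v\in V_0$. Measurability and this equality extend to all $v\in X$ by density. □

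**Remark 3.1** In general the shift cannot be continuous. Take the family $f_t$ of Example 2.1, and consider the functions $(x,y)\mapsto f_t(x)+y(t)$ on $\mathbb R\times\mathcal C[0,1]$. For every continuous $b$, statement (b) fails at the point $(0,-b)$ in the direction $(1,0)$.

Theorem 3.1 restores the exact multiplier rule for the shifted problem, at all of its local minimizers simultaneously.

**Corollary 3.1** *Assume (H), and let $b$ be regularizing. Let $x$ be a local minimizer of $f$ on $\{y\in C\mid F_b(y)\le0\}$, and put $I=\{t\mid f_t(x)+b(t)=0\}$. Suppose that some $d\in T_C(x)$ satisfies $f_t^\circ(x;d)<0$ for all $t\in I$. Then there is a finite Radon measure $\mu\ge0$ supported in $I$ such that*

$$0\in\partial f(x)+\int_T\partial f_t(x)\,d\mu(t)+N_C(x).$$

**Proof.** If $F_b(x)<0$, take $\mu=0$. Otherwise $I=T_b(x)$, and $x$ is a local minimizer of $\max\{f-f(x),F_b\}$ on $C$. Hence

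$$0\in\alpha\,\partial f(x)+(1-\alpha)\,\partial F_b(x)+N_C(x)$$

for some $\alpha\in[0,1]$. Theorem 3.1(b) gives $F_b^\circ(x;d)<0$, which excludes $\alpha=0$. Divide by $\alpha$ and apply Theorem 3.1(c). □

## 4 Generalized KKT Conditions up to ε

We return to the unshifted problem $(P)$. Put $F=\max_tf_t$ and, for $\varepsilon>0$,

$$A=\{x\in C\mid F(x)\le0\},\qquad A_\varepsilon=\{x\in C\mid F(x)\le\sqrt\varepsilon\}.$$

The following notions come from Refs. 1–2.

**Definition 4.1** A point $x_\varepsilon\in A_\varepsilon$ is an *almost regular ε-solution* if

$$f(x_\varepsilon)\le f(x)+\min\{\varepsilon,\ \sqrt\varepsilon\,\|x-x_\varepsilon\|\}\quad\text{for all }x\in A.$$

A pair $(x_\varepsilon,\lambda)\in A_\varepsilon\times\mathbb R_+^{(T)}$ is a *strict generalized KKT pair up to ε* if it satisfies (1) and $f_t(x_\varepsilon)>0$ whenever $\lambda_t>0$.

Our existence results use the condition

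$$(\mathrm B_\varepsilon)\qquad A\neq\emptyset\quad\text{and}\quad\inf_{A_\varepsilon}f>-\infty .$$

Under this condition, the number $\Delta=\inf_Af-\inf_{A_\varepsilon}f+\varepsilon$ is finite and positive. The next lemma is the penalization argument of Ref. 2, stated for a general penalty.

**Lemma 4.1** *Assume (H) and $(\mathrm B_\varepsilon)$. Let $G:X\to[0,\infty)$ be locally Lipschitz and vanish on $A$. Let $\rho>0$ and $0<\eta\le\sqrt\varepsilon$. Then there is an almost regular ε-solution $z$ with $G(z)\le\Delta/\rho$ such that, if $F(z)<\sqrt\varepsilon$,*

$$0\in\partial(f+\rho G)(z)+N_C(z)+\eta B^*.$$

**Proof.** Apply Ekeland's principle to $f+\rho G$ on the closed set $A_\varepsilon$, starting from a point $u\in A$ with $f(u)\le\inf_Af+\varepsilon$. The resulting point $z$ satisfies

$$f(z)+\rho G(z)\le\inf_Af+\varepsilon,$$

and it minimizes $f+\rho G+\eta\|\cdot-z\|$ on $A_\varepsilon$. Since $G\ge0$ and $G=0$ on $A$, the point $z$ is an almost regular ε-solution and $\rho G(z)\le\Delta$.

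If $F(z)<\sqrt\varepsilon$, then $A_\varepsilon$ is a neighborhood of $z$ in $C$, by (3). The inclusion is then the necessary condition for a local minimum on $C$. □

**Theorem 4.1** *Let $\varepsilon>0$, and assume (H) and $(\mathrm B_\varepsilon)$. There exist an almost regular ε-solution $x_\varepsilon$ and a Radon measure $\mu\ge0$ on $T$ such that*

$$0\in\partial f(x_\varepsilon)+\int_T\partial f_t(x_\varepsilon)\,d\mu(t)+N_C(x_\varepsilon)+\sqrt\varepsilon\,B^*.$$

*The measure is supported in $\{t\mid f_t(x_\varepsilon)\ge\sqrt\varepsilon/4\}$, and $\mu(T)\le4\Delta/\sqrt\varepsilon$.*

**Proof.** Put $\delta=\sqrt\varepsilon/4$ and $\rho=\Delta/\delta$. By Lemma 3.1, the function $b=\delta b_0-2\delta$ is regularizing, and

$$F-2\delta\le F_b\le F-\delta .$$

The function $G=\max\{F_b,0\}$ vanishes on $A$, and it is locally Lipschitz by Theorem 3.1. Let $x_\varepsilon$ be the point given by Lemma 4.1 with $\eta=\sqrt\varepsilon/2$. Then $F_b(x_\varepsilon)\le\delta$, and hence $F(x_\varepsilon)\le3\delta<\sqrt\varepsilon$.

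The rules for finite sums and maxima now give $\alpha\in[0,\rho]$ and $p\in\partial F_b(x_\varepsilon)$ with

$$0\in\partial f(x_\varepsilon)+\alpha p+N_C(x_\varepsilon)+\tfrac12\sqrt\varepsilon\,B^*, \tag{8}$$

where $\alpha=0$ if $F_b(x_\varepsilon)<0$. If $\alpha=0$, take $\mu=0$. If $\alpha>0$, then

$$f_t(x_\varepsilon)=F_b(x_\varepsilon)-b(t)\ge\delta\quad\text{for all }t\in T_b(x_\varepsilon). \tag{9}$$

In this case let $\mu$ be $\alpha$ times the probability measure that represents $p$ in Theorem 3.1(c). □

We now determine exactly when the measure can be replaced by a finite sum. The link between $\ell^1$ and norm-closed convex hulls used below is classical (Refs. 14 and 19). Theorem 3.1 is what makes it applicable to generalized gradients of nonconvex constraints.

**Theorem 4.2** *Let $X$ be a separable Banach space and $T$ a nonempty compact Hausdorff space.*

(a) *Suppose that $X$ contains no copy of $\ell^1$ or that $T$ is scattered. Then, for every $\varepsilon>0$, every problem satisfying (H) and $(\mathrm B_\varepsilon)$ has a strict generalized KKT pair $(x_\varepsilon,\lambda)$ up to ε in which $x_\varepsilon$ is an almost regular ε-solution.*

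(b) *In every other case, there is a problem with $C=X$ and linear data that satisfies (H), Slater's condition and $(\mathrm B_\varepsilon)$ for all $\varepsilon>0$, and has an optimal solution, but for which (1) has no solution in $X\times\mathbb R_+^{(T)}$ when $\varepsilon$ is small.*

**Proof.** (a) Take $b$, $x_\varepsilon$, $\alpha$ and $p$ as in (8). If $\alpha=0$, put $\lambda=0$. Otherwise write $p=\int p_t\,d\mu(t)$ as in Theorem 3.1(c), with $\mu$ a probability measure. The set

$$S=\bigcup\{\partial f_t(x_\varepsilon)\mid t\in T_b(x_\varepsilon)\}$$

is bounded. We claim that $p$ belongs to the norm closure of $\operatorname{co}S$.

If $T$ is scattered, (F3) shows that $p$ is a countable convex combination of elements of $S$, and the claim follows.

If $X$ contains no copy of $\ell^1$, let $\xi\in X^{**}$. By (F1), $\xi$ is the weak\* limit of a sequence $(v_k)$ in $X$, which is necessarily bounded. Dominated convergence gives

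$$\langle\xi,p\rangle=\lim_k\int\langle p_t,v_k\rangle\,d\mu(t)=\int\langle\xi,p_t\rangle\,d\mu(t)\le\sup_{q\in S}\langle\xi,q\rangle .$$

The claim follows from the Hahn-Banach theorem in $X^*$.

Choose $q\in\operatorname{co}S$ with $\alpha\|p-q\|\le\sqrt\varepsilon/2$. Each $\partial f_t(x_\varepsilon)$ is convex, so $\alpha q\in\sum_t\lambda_t\partial f_t(x_\varepsilon)$ for some $\lambda\in\mathbb R_+^{(T)}$ supported in $T_b(x_\varepsilon)$. Now (8) gives (1), and (9) gives strictness.

(b) By (F2) and (F3), there are a bounded linear surjection $Q:X\to\mathcal C[0,1]$ and a continuous surjection $\pi:T\to[0,1]$. Put

$$f(x)=-\int_0^1(Qx)(s)\,ds,\qquad f_t(x)=(Qx)(\pi(t)).$$

Then (H) holds, $0$ is optimal, and $f\ge-\sqrt\varepsilon$ on $A_\varepsilon$. Any $x$ with $Qx=-1$ is a Slater point.

Since $Q$ is onto, there is $c>0$ with $\|Q^*\nu\|\ge c\|\nu\|$ for every finite signed measure $\nu$ on $[0,1]$. Lebesgue measure $m$ is singular with respect to the Dirac measures $\delta_s$. Hence

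$$\Big\|f+\sum_t\lambda_tf_t\Big\|=\Big\|Q^*\Big(\sum_t\lambda_t\delta_{\pi(t)}-m\Big)\Big\|\ge c\qquad\text{for all }\lambda\in\mathbb R_+^{(T)}.$$

Thus (1) fails everywhere when $\sqrt\varepsilon<c$. □

Part (a) applies, for every $T$, to all spaces with separable dual. These include $c_0$ and the separable reflexive spaces. In $\mathcal C[0,1]$ or $L^1[0,1]$, with $T$ an interval, the measure in Theorem 4.1 cannot be avoided.

The next example shows that compactness of $T$ cannot be dropped in any nonreflexive space, even if a weak\* closure is allowed.

**Example 4.1** Let $X$ be nonreflexive, and write $X=\mathbb R^2\oplus X_0$. Choose $e_k$ and $e_n^*$ for $X_0$ as in (F4). Let $E$ be the closed linear span of the $e_k$, so that $\langle e_n^*,y\rangle\to0$ for $y\in E$. Take $T=\mathbb N$, $C=\mathbb R^2\times E$, and

$$f(r,s,y)=-r,\qquad f_n(r,s,y)=r+|s-1/n|-\langle e_n^*,y\rangle .$$

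The constraints are convex and have a common Lipschitz constant. The point $(-1,0,0)$ is feasible, and letting $n\to\infty$ shows that $f\ge-\sqrt\varepsilon$ on $A_\varepsilon$.

Let $x=(r,s,y)\in C$. If $s\le0$, put $d=(1,1,0)$. If $s>0$, put $d=(1,-1,2e_k)$, where $1/k<s$. In both cases $d\in C$, $f(d)=-1$, and $f_n^\circ(x;d)\le0$ for all $n$. Hence every element $p$ of the weak\* closure of

$$\partial f(x)+\operatorname{cone}\operatorname{co}\bigcup_n\partial f_n(x)+N_C(x)$$

satisfies $\langle p,d\rangle\le-1$. The vectors $d$ are bounded, so these sets stay a fixed distance from $0$.

**Remark 4.1** Joint continuity cannot be replaced by separate continuity. Let $\chi\ge0$ be smooth, supported in $[1/2,4]$ and equal to $1$ on $[1,2]$. On $C=[-1,1]$, take $f(x)=-x$, $f_n(x)=\chi(2^nx)$ for $n\ge1$, and $f_\infty=0$. For $\varepsilon<1$ we have $A_\varepsilon=[-1,0]$. All derivatives of the constraints vanish there, so the conclusion of Theorem 4.1 fails.

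We next consider the cone-constrained problem

$$(P_1)\qquad\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in C,$$

where $Y$ is a normed space, $K\subset Y$ is a closed convex cone, and $g:X\to Y$ is locally Lipschitz. Equality constraints correspond to $K=\{0\}$. We write $K^+$ for the dual cone and $\lambda g$ for the function $\langle\lambda,g(\cdot)\rangle$.

Problem $(P_1)$ is the case of $(P)$ in which $T=\{t\in K^+\mid\|t\|\le1\}$ carries the weak\* topology and the constraints are the functions $tg$. Here $F(x)=\operatorname{dist}(g(x),-K)$. Because the data are affine in $t$, the shift can be chosen concave, and this leads to a single multiplier.

**Lemma 4.2** *Let $X$ be a separable Banach space, and let $f:X\to\mathbb R$ and $g:X\to Y$ be locally Lipschitz. Let $T$ be a weak\* closed convex subset of the unit ball of $Y^*$ containing $0$. There is a concave weak\* usc function $b$ on $T$, with $b(0)=0$ and $|b(t)-b(t')|\le\|t-t'\|$, that has the following property. For every $\delta>0$ and every concave weak\* usc function $a:T\to\mathbb R$, the function*

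$$\Phi(x)=\max_{t\in T}\big(f(x)+\langle t,g(x)\rangle+a(t)+\delta b(t)\big)$$

*is locally Lipschitz, and $\partial\Phi(x)\subset\partial(f+tg)(x)$ whenever $t$ attains the maximum at $x$.*

**Proof.** The family $f+tg$ satisfies (H). Choose a countable base $\mathcal B$ of balls on which $f$ and $g$ are Lipschitz, and a countable dense set $V$. Let $\varphi_1,\varphi_2,\dots$ be the moduli of this family. Each $\varphi_n$ is finite, convex and weak\* lsc. It is also Lipschitz for the norm of $Y^*$, with some constant $\kappa_n>0$.

The linear span of $g(X)$ is separable. Let $(y_n)$ be dense in its unit ball, and put

$$b(t)=-\sum_{n\ge1}2^{-n-2}\left(\frac{\varphi_n(t)-\varphi_n(0)}{\kappa_n}+\langle t,y_n\rangle^2\right).$$

This function is concave, weak\* usc and $1$-Lipschitz on $T$, and $b(0)=0$. It is regularizing, with affine functions $\theta$. By Lemma 3.1, so is $a+\delta b$.

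Suppose that $t$ and $t'$ both attain the maximum at $x$. If $\langle t-t',y_n\rangle\ne0$ for some $n$, their midpoint would give a strictly larger value. Hence $tg=t'g$ on all of $X$. Theorem 3.1(b) therefore gives $\Phi^\circ(x;\cdot)\le(f+tg)^\circ(x;\cdot)$. □

**Theorem 4.3** *Let $X$ be a separable Banach space, $C$ a closed subset of $X$, $Y$ a normed space and $K\subset Y$ a closed convex cone. Let $f$ and $g$ be locally Lipschitz, let $\varepsilon>0$, and assume that $(P_1)$ satisfies $(\mathrm B_\varepsilon)$. Then there exist an almost regular ε-solution $x_\varepsilon$ of $(P_1)$ and $\lambda\in K^+$ such that:*

(a) $0\in\partial(f+\lambda g)(x_\varepsilon)+N_C(x_\varepsilon)+\sqrt\varepsilon\,B^*$;

(b) $\langle\lambda,g(x_\varepsilon)\rangle>0$ *unless* $\lambda=0$;

(c) $\langle\lambda'-\lambda,g(x_\varepsilon)\rangle\le\sqrt\varepsilon\,\|\lambda'-\lambda\|$ *for all* $\lambda'\in K^+$.

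**Proof.** Put $\delta=\sqrt\varepsilon/5$ and $\rho=4\Delta/\delta$. Let $b$ be given by Lemma 4.2 for the pair $(f,\rho g)$ and $T=\{t\in K^+\mid\|t\|\le1\}$. Define

$$\beta(t)=b(t)-2\|t\|-\|t\|^2,\qquad G(x)=\max_{t\in T}\big(\langle t,g(x)\rangle+\delta\beta(t)\big).$$

On $T$, the function $\beta$ is $5$-Lipschitz and satisfies $-4\le\beta(t)\le-\|t\|$ and $\beta(0)=0$. Hence $G$ is nonnegative, vanishes on $A$, and satisfies $G\ge F-4\delta$. It is locally Lipschitz because $g$ is.

Let $x_\varepsilon$ be given by Lemma 4.1 with $\eta=\sqrt\varepsilon$. Then $G(x_\varepsilon)\le\delta/4$, so $F(x_\varepsilon)<5\delta=\sqrt\varepsilon$. Let $\tau$ maximize

$$\psi(t)=\langle t,g(x_\varepsilon)\rangle+\delta\beta(t)$$

on $T$, and put $\lambda=\rho\tau$.

Lemma 4.2 applies to $\Phi=f+\rho G$, and together with Lemma 4.1 it gives (a). Since $\psi(\tau)\ge0$, we have $\langle\tau,g(x_\varepsilon)\rangle\ge\delta\|\tau\|$, which gives (b).

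The function $\psi+\delta\|\cdot\|^2$ is concave and vanishes at $0$. Therefore

$$\psi(\tau)\ge\psi(\tau/2)\ge\tfrac12\psi(\tau)+\tfrac14\delta\|\tau\|^2 .$$

Since $\psi(\tau)=G(x_\varepsilon)\le\delta/4$, it follows that $\|\tau\|^2\le1/2$. So, for any $t\in K^+$, the point $\tau+s(t-\tau)$ lies in $T$ for small $s>0$. Comparing the values of $\psi$ at this point and at $\tau$ gives

$$\langle t-\tau,g(x_\varepsilon)\rangle\le5\delta\|t-\tau\|.$$

Taking $t=\lambda'/\rho$ proves (c). □

Lemma 4.2 also yields an open mapping theorem of Graves type, with no compactness assumption on the map and no smoothness assumption on the range space.

**Proposition 4.1** *Let $g$ be a locally Lipschitz map from a separable Banach space $X$ into a normed space $Y$. Let $x_0\in X$ and $r,\sigma>0$. Suppose that $\|p\|\ge\sigma\|\lambda\|$ whenever $\|x-x_0\|<r$, $\lambda\in Y^*$ and $p\in\partial(\lambda g)(x)$. Then every $y$ with $\|y-g(x_0)\|<\sigma r$ equals $g(z)$ for some $z$ with $\|z-x_0\|<r$.*

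**Proof.** Put $R(x)=\|g(x)-y\|$, and choose $0<\eta<\sigma$ with $R(x_0)<\eta r$. Ekeland's principle gives a point $z$ with $\|z-x_0\|<r$ that minimizes $R+\eta\|\cdot-z\|$ on $X$. Suppose that $R(z)>0$.

Apply Lemma 4.2 to the pair $(0,g-y)$, with $T$ the unit ball of $Y^*$ and $a=0$. The resulting functions $\Phi_\delta$ satisfy $|\Phi_\delta-R|\le\delta$. Apply Ekeland's principle to $\Phi_\delta+\eta\|\cdot-z\|$, starting from $z$ and with constant $\sqrt\delta$. We obtain $x_\delta$ and $p_\delta\in\partial\Phi_\delta(x_\delta)$ with

$$\|x_\delta-z\|\le2\sqrt\delta,\qquad\|p_\delta\|\le\eta+\sqrt\delta .$$

Let $t_\delta$ attain the maximum at $x_\delta$. Then $p_\delta\in\partial(t_\delta g)(x_\delta)$ and $\|t_\delta\|R(x_\delta)\ge R(x_\delta)-2\delta$. Thus $\|t_\delta\|\to1$ as $\delta\to0$. The hypothesis now gives $\sigma\le\eta$, a contradiction. □

## 5 Quasi Saddle-Points and ε-Lagrangian Duality

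Let $L(x,\lambda)=f(x)+\sum_t\lambda_tf_t(x)$ and $\|\lambda\|_1=\sum_t|\lambda_t|$. As in Ref. 1, a pair $(\bar x,\bar\lambda)\in C\times\mathbb R_+^{(T)}$ is a *quasi saddle-point* if, for all $(x,\lambda)\in C\times\mathbb R_+^{(T)}$,

$$L(\bar x,\lambda)-\sqrt\varepsilon\,\|\lambda-\bar\lambda\|_1\le L(\bar x,\bar\lambda)\le L(x,\bar\lambda)+\sqrt\varepsilon\,\|x-\bar x\|. \tag{10}$$

The Wolfe-type dual $(D)$ maximizes $L(y,\lambda)$ over the pairs $(y,\lambda)\in C\times\mathbb R_+^{(T)}$ that satisfy (1) at $y$. A feasible pair $(\bar x,\bar\lambda)$ is an *ε-quasisolution* of $(D)$ if, for every feasible pair $(y,\lambda)$,

$$L(y,\lambda)\le L(\bar x,\bar\lambda)+\sqrt\varepsilon\,\|y-\bar x\|+\sqrt\varepsilon\,\|\lambda-\bar\lambda\|_1 .$$

A locally Lipschitz function $h$ is *regular* at $y$ if its directional derivative $h'(y;\cdot)$ exists and equals $h^\circ(y;\cdot)$. It is *ε-semiconvex on $C$* if it is regular on $C$ and, for all $x,y\in C$,

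$$h'(y;x-y)\ge-\sqrt\varepsilon\,\|x-y\|\quad\Longrightarrow\quad h(x)\ge h(y)-\sqrt\varepsilon\,\|x-y\|.$$

Continuous convex functions have this property. The passage from KKT pairs to quasi saddle-points in the next proof is due to Refs. 1–2. What is new is the exact range of pairs $(X,T)$ for which such points always exist.

**Theorem 5.1** *For a separable Banach space $X$ and a nonempty compact Hausdorff space $T$, the following statements are equivalent.*

(i) *$X$ contains no copy of $\ell^1$, or $T$ is scattered.*

(ii) *Let $\varepsilon>0$, and let $(P)$ satisfy (H) and $(\mathrm B_\varepsilon)$. Suppose that $C$ is convex, that $f$ and the $f_t$ are regular on $C$, and that each $L(\cdot,\lambda)$ is ε-semiconvex on $C$. Then there is a quasi saddle-point $(x_\varepsilon,\bar\lambda)$ that is an ε-quasisolution of $(D)$, with $x_\varepsilon$ an almost regular ε-solution of $(P)$.*

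(iii) *For every $\varepsilon>0$, every problem with $C=X$ and linear data that satisfies (H) and $(\mathrm B_\varepsilon)$ has a quasi saddle-point.*

**Proof.** Assume (i), and let $(x_\varepsilon,\bar\lambda)$ be given by Theorem 4.2(a). For each $t$, either $f_t(x_\varepsilon)\le0$ and $\bar\lambda_t=0$, or $0<f_t(x_\varepsilon)\le\sqrt\varepsilon$. In both cases

$$(\lambda_t-\bar\lambda_t)f_t(x_\varepsilon)\le\sqrt\varepsilon\,|\lambda_t-\bar\lambda_t|\quad\text{for all }\lambda_t\ge0 .$$

Summing over $t$ gives the left inequality in (10).

Let $(y,\lambda)$ be feasible for $(D)$, and let $x\in C$. Evaluate the inclusion (1) at $y$ on the vector $x-y$. Regularity and the convexity of $C$ give $L(\cdot,\lambda)'(y;x-y)\ge-\sqrt\varepsilon\|x-y\|$. By ε-semiconvexity,

$$L(y,\lambda)\le L(x,\lambda)+\sqrt\varepsilon\,\|x-y\|. \tag{11}$$

For $(y,\lambda)=(x_\varepsilon,\bar\lambda)$, this is the right inequality in (10). Taking instead $x=x_\varepsilon$ in (11), and using the left inequality in (10), shows that $(x_\varepsilon,\bar\lambda)$ is an ε-quasisolution of $(D)$. Thus (i) implies (ii).

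Clearly (ii) implies (iii). Finally, for linear data and $C=X$, the right inequality in (10) says that $\|f+\sum_t\bar\lambda_tf_t\|\le\sqrt\varepsilon$, which is (1). Hence (iii) implies (i), by Theorem 4.2(b). □

For $(P_1)$, the Lagrangian is $f+\lambda g$ with $\lambda\in K^+$, and quasi saddle-points are defined by (10) with the norm of $Y^*$. In this formulation the presence of $\ell^1$ is no obstacle.

**Corollary 5.1** *Under the hypotheses of Theorem 4.3, suppose that $C$ is convex and that $f+\lambda g$ is ε-semiconvex on $C$ for every $\lambda\in K^+$. Then $(P_1)$ has a quasi saddle-point whose first component is an almost regular ε-solution.*

**Proof.** Theorem 4.3(c) is the left inequality in (10). Theorem 4.3(a) gives the right inequality by the argument that led to (11). □
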